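# Regularized Disjoint-Support Factors Can Be NP-Hard at Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seasonality in a group of items can be described by a few factors with disjoint support. Jha showed that the best such factors can be computed in polynomial time when their number and the rank of the data are fixed. He then added two temporal regularizers, one on the roughness of a factor and one on switches between factors. We show that his theorem does not extend to this model unless P = NP. With unit-norm coefficient vectors, any sufficiently large fixed integer smoothing weight and a positive switching penalty, finding two optimal factors for a single time-series is NP-hard. Without the switching penalty, rank one is polynomial and rank two is NP-hard. The hardness is weak, since a pseudo-polynomial approximation scheme exists. We also show that posterior inference is weakly NP-hard in one fixed instance of the model, and that ℓ₁-constrained factors are NP-hard to compute at rank one.

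## 1 Introduction

Items with a short sales history have too little data to determine their own seasonality, so it is estimated from a basis shared with related items. Jha [1] proposed a basis with disjoint supports, or *DS*-basis, in which one factor is active in each week. Finding it is NP-hard in general. For fixed rank and a fixed number of factors, however, only polynomially many supports need to be examined.

On noisy data, [1] obtains better results by making each factor a random walk and by discouraging changes of the active factor. The exact algorithm is then replaced by alternating minimization. One may still hope for an exact method: the model is a chain with a state of constant dimension, and each factor gradually forgets its old observations.

In this paper we show that no such method exists unless P = NP. For two factors, unit-norm coefficient vectors and any sufficiently large fixed integer smoothing weight, Theorems 1–3 give the following classification.

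| | Smoothing only | Smoothing and switching penalty |
|---|---|---|
| Rank at most 1 | polynomial | NP-hard |
| Rank at most 2 | NP-hard | NP-hard |

Without smoothing, one factor fits a rank-one matrix exactly. So at rank one each regularizer is tractable alone, and their combination is hard. The reductions use numbers with polynomially many bits, and Theorem 1 shows that this is unavoidable.

The main step is to construct two different supports that have exactly the same effect on a random walk outside a window. One factor carries a Subset Sum instance through a sequence of such windows. The other factor forces a choice between the two supports in each window.

Sect. 2 reviews earlier work and states the problem. Sect. 3 proves the classification. It also shows that the extension to ℓ₁-constrained factors asserted in [1] fails unless P = NP. Sect. 4 treats posterior inference with known coefficients.

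## 2 Background and Related Work

**Related Work** The hardness theorem of [1] concerns three or more factors and unbounded rank. Switching regression is likewise hard in general and polynomial for fixed dimension and number of modes [2].

The closest lower bound is that of Lerner and Parr [3], who prove that approximate inference in switching Kalman filters is NP-hard. The idea of accumulating a subset sum in a continuous state is theirs. They write the input into time-varying dynamics and choose the variances to suit it. Here the dynamics and variances are fixed, and only the observations depend on the input.

Fitting several smooth curves to unlabeled data has been studied statistically in [4]. Related quadratic problems with indicator variables admit exact algorithms on trees [5] and approximation algorithms for banded matrices [6]. Our polynomial case minimizes a submodular function over its continuous variables, a device used for Markov random fields in [7].

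Disjoint components with cardinality constraints are polynomial for fixed rank and number of components [8]. With overlapping orthogonal components, the problem is NP-hard at rank two [9].

**Notation** We write [p] = {1,…,p}, a₊ = max(a,0), and **e**_j for a coordinate vector. Column t of a matrix H is h_t. The path Laplacian L is defined by hᵀLh = Σ(h_{t+1}−h_t)², and Π_S is the diagonal indicator of S. The cost of fitting one curve to the entries of y in S is

$$F_\theta(S,y)=\min_{h\in\mathbb R^p}\ \theta h_1^2+q\,h^TLh+\sum_{t\in S}(y_t-h_t)^2 .$$

For S ≠ ∅, the minimizer solves K_θ(S)h = Π_S y, where K_θ(S) = θ**e**₁**e**₁ᵀ + qL + Π_S. The minimum is Σ_{t∈S} y_t(y_t−h_t).

We use the standard inverse of K = qL + diag(ω), for nonzero ω ≥ 0. Define a nondecreasing u and a nonincreasing v by u₁ = v_p = 1 and

$$q(u_{t+1}-u_t)=\sum_{t'\le t}\omega_{t'}u_{t'},\qquad q(v_{t-1}-v_t)=\sum_{t'\ge t}\omega_{t'}v_{t'} .$$

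With Z = Σω_t u_t, substitution gives

$$q(u_{t+1}v_t-u_tv_{t+1})=Z,\qquad K^{-1}[t,t']=u_tv_{t'}/Z\quad(t\le t').\tag{1}$$

**Problem Statement** In model (3) of [1], column t of the n×p matrix Y is w_{x_t}H[x_t,t] plus N(0,σ²I) noise. The increments of h_t are N(0,λσ²I). The support x_t ∈ [k] is a Markov chain that stays in place with probability ρ and otherwise moves uniformly to another state. Up to scaling and an additive constant, the negative log density is

$$E=\sum_t\|y_t-w_{x_t}H[x_t,t]\|^2+q\sum_{t<p}\|h_{t+1}-h_t\|^2+\beta\,|\{t:x_t\ne x_{t+1}\}|,\tag{2}$$

where q = 1/λ and β = 2σ² ln(ρ(k−1)/(1−ρ)). The parameters σ², λ > 0 and ρ ∈ [1/k,1) are fixed rationals.

A *regularized DS-basis* minimizes (2) over x, H and W, subject to ‖w_j‖ = 1. This is the normalization of [1, Sect. 3.1]. We do not treat the variant of (2) that normalizes H instead.

The input Y is rational and need not be centered. NP-hardness refers to distinguishing whether the optimum is at most one given rational or at least a larger one. Finding an optimal x is then also hard, since its cost can be evaluated by an eigenvalue computation.

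## 3 Computing Regularized *DS*-Basis

We begin with the tractable cases. We then construct a hard problem for two curves and embed it in (2), first at rank one and then at rank two.

### 3.1 Tractable Cases

**Theorem 1 (Smoothing alone at rank one is in PTIME).**

*(a) If Y has rank one and β = 0, an optimal support can be found in polynomial time, even when k ≤ p is part of the input.*

*(b) For fixed k and rank, (2) can be minimized to additive error ε in time polynomial in the input length, U = max‖y_t‖ and 1/ε.*

*Proof.* Replace w_j by its normalized projection onto the column space of Y, and multiply row j of H by the length of that projection. This does not increase (2). So we may assume that w_j lies in that space.

For (b), clipping H to [−U,U] does not increase (2) either. On this region the objective is Lipschitz with constant polynomial in p and U. Enumerate W on a net, restrict H to a grid, and run the Viterbi algorithm on the states (x_t,h_t).

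For (a), we may now assume n = 1 and w_j = 1. The residual at t is min_j(y_t−H[j,t])². By the rearrangement inequality, sorting every column of H in decreasing order does not increase the objective. For binary variables z_{jt}, put

$$c_t=(y_t-H[1,t])_+^2+(H[k,t]-y_t)_+^2+\sum_{j<k}\Big((1-z_{jt})(H[j,t]-y_t)_+^2+z_{jt}(y_t-H[j+1,t])_+^2\Big).$$

Either H[1,t] ≤ y_t, or H[k,t] ≥ y_t, or H[j,t] > y_t ≥ H[j+1,t] for some j. Hence c_t is always at least the residual. For a sorted column, the best z gives equality. It therefore suffices to minimize Σc_t + qΣ‖h_{t+1}−h_t‖² over z and H.

Each term is submodular in (z,H), so the minimum over H is a submodular function of z [10]. This function is evaluated exactly by convex quadratic programming, and a submodular function with a polynomial-time oracle can be minimized in polynomial time [11]. ∎

### 3.2 Encoding Subset Sum in Two Curves

From now on q ≥ q₀ is an integer, where q₀ is a sufficiently large absolute constant. Constants in O(·) are absolute in Sects. 3.2 and 3.3. In running times, q is fixed.

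**Lemma 1 (Two supports with the same effect).** *There are integers a, b, c > 0 such that the six points of P = {0, a, a+b} and Q = {c, c+b, c+b+a} are at least q/4 apart and the following holds. Suppose that y vanishes on a window [l, l+a+b+c] ⊆ [2,p−1], and that S meets the window in l+P. Then replacing l+P by l+Q leaves F_θ(S,y) unchanged.*

*Proof.* Let c be the integer nearest to q/3. If q = 3c, take a = 21c and b = c. Otherwise n₀ = (q²−1)/c = 3(q±1) is an integer, and we take b = n₀−2q and a = q²(n₀−c)−2q. In both cases the points are separated as claimed. With a′ = a/q and b′ = b/q, we also have

$$a-b=c\big((2+a')(2+b')-1\big).\tag{3}$$

Indeed, both sides are 20c in the first case and q²(n₀−c)−n₀ in the second.

Inside the window, the minimizer satisfies q(h_{t+1}−h_t) = q(h_t−h_{t−1}) + 1_{t∈S}h_t. A time step and an observation act on the pair (value, q·slope) by the respective matrices

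$$A=\begin{pmatrix}1&1/q\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

Multiplying out gives

$$BA^bBA^aB=\begin{pmatrix}1+a'+2b'+a'b'&a'+b'+a'b'\\(2+a')(2+b')-1&1+2a'+b'+a'b'\end{pmatrix}.$$

Exchanging a and b exchanges the diagonal entries. Hence (3) gives

$$A^cBA^bBA^aB=BA^aBA^bBA^c .$$

These are the transfer matrices of P and Q, so the two minimizers agree outside the window. The value Σ_{t∈S} y_t(y_t−h_t) depends only on those entries. ∎

Relations in semigroups generated by two such matrices are classical; see [12].

Take a Subset Sum instance with positive integers. Triple all its numbers, and add a last item that exceeds the new target by one. Call the resulting items s₁,…,s_m and the target s₀. For z ∈ {0,1}^m put Γ(z) = (Σs_i z_i − s₀)², and let Γ* be its minimum.

- In a yes-instance, Γ* = 0 and every minimizer has z_m = 0.
- In a no-instance, Γ* = 1 and every minimizer has z_m = 1.

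**Proposition 1.** *One can compute in polynomial time a length p ≥ 100q, a rational δ ∈ (0,1), and disjoint nonempty sets P₁,Q₁,…,P_m,Q_m ⊆ [p] with the following property. Let C be their union, and let S_z consist of the P_i with z_i = 1 and the Q_i with z_i = 0. Given rationals θ₁,θ₂ ∈ [0,q], one can compute in polynomial time a rational y ∈ [−3,3]^p and a rational Φ₀ such that:*

*(i) The function Φ(S) = F_{θ₁}(S,y) + F_{θ₂}([p]∖S,y) + |S| satisfies*

$$|\Phi(S_z)-\Phi_0-\delta^2\Gamma(z)|\le\delta^2/10,$$

*and Φ(S) ≥ Φ₀ + 3δ² for every other S ⊆ C.*

*(ii) The points of C are at least q/4 from one another and from both ends. Off C, the sequence y agrees with some g ∈ [−3,3]^p whose increments are O(1/q).*

*Proof.* Lay out m windows from Lemma 1, with D ≥ 100q other times between neighbors and at each end. Let P_i and Q_i be the translates in window i, and let C_i = P_i ∪ Q_i. Put

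$$\eta=\frac{3^{-(a+b+c)}}{6q},\qquad X=(1+p)^{3m+1},\qquad \bar s=\max_{0\le i\le m}s_i,\qquad\delta=\frac{\eta}{10mqX\bar s}.$$

Choose D so that 81m²(1+1/q)^{−D} ≤ δ²/20. A polynomial D suffices, because log(1/δ) grows only as m log(mD) + log s̄.

*The first curve.* Apply (1) to K_{θ₁}(∪P_i). At most 3m+1 weights are nonzero, and each is at most q. Thus u_t ≤ 1 + pΣu_{t′}, where the sum runs over t′ < t of nonzero weight. Induction gives u_t ≤ X, and likewise v_t ≤ X. Also Z ≥ 1.

Let f⁽ⁱ⁾ be the vector supported on two fixed points t < t′ of P_i that satisfies

$$u^Tf^{(i)}=\delta s_i,\qquad v^Tf^{(i)}=-\delta Zs_i .$$

By monotonicity and (1), u_{t′}v_t − u_t v_{t′} ≥ Z/q. So this vector exists, and ‖f⁽ⁱ⁾‖_∞ ≤ 2qXδs_i. Put f = Σf⁽ⁱ⁾ and set y = f on C.

On S_z, the data agree with f_z = Σz_i f⁽ⁱ⁾. The vector f_z vanishes on every window with z_i = 0. By Lemma 1,

$$F_{\theta_1}(S_z,y)=F_{\theta_1}(\cup P_i,f_z)=\|f_z\|^2-f_z^TK_{\theta_1}(\cup P_i)^{-1}f_z .$$

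By (1), the coefficient of z_i z_j for i < j is 2δ²s_i s_j. Therefore

$$F_{\theta_1}(S_z,y)=\delta^2(\Gamma(z)-s_0^2)-\sum_i\kappa_iz_i,\tag{4}$$

where κ_i = δ²(s_i²−2s₀s_i) − F_{θ₁}(∪_jP_j, f⁽ⁱ⁾). The subtracted quantity lies in [0,‖f⁽ⁱ⁾‖²], so Σ|κ_i| ≤ η.

*The second curve.* This curve will cancel the κ_i and exclude every set other than the S_z. Let K = K_{θ₂}([p]∖C) and G = K⁻¹. We need three estimates.

1. All entries of G are O(q^{−1/2}). To see this, average h_t² ≤ 2h_{t′}² + 4√q·hᵀLh over ⌈√q⌉ times t′ ∉ C within 2√q of t. This gives h_t² ≤ 4q^{−1/2}hᵀKh, so G[t,t] ≤ 4q^{−1/2}.
2. Entries between different windows are at most (1+1/q)^{−D}. This follows from (1), since the sequence u of K satisfies u_{t+1} ≥ (1+1/q)u_t off C.
3. For diagonal 0 ≤ Ω ≤ Π_C, entries of (K+Ω)⁻¹ within one window are at least 2η. Indeed, I − (K+Ω)/(3q) is entrywise nonnegative, has spectral radius below one, and has 1/3 next to the diagonal. Apply the Neumann series.

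Let d ∈ [−3/2,3/2]^C, to be chosen below. Define

$$\chi(j)=\big(1-100(|j|-1)_+^2/q^2\big)_+^2,\qquad\bar h=\sum_{t\in C}(d_t+f_t)\,\chi(\cdot-t),\qquad g=\bar h+qL\bar h,$$

and set y = g off C. The bumps have disjoint supports, first differences O(1/q) and second differences O(1/q²). This proves (ii).

Since Lh̄ vanishes on C and h̄₁ = 0, the curve h̄ is the minimizer for F_{θ₂}([p]∖C,y). Write h = h̄+ξ. Giving the second curve the additional points T ⊆ C then raises its cost by

$$\psi(T)=\min_\xi\ \xi^TK\xi+\sum_{t\in T}(d_t+\xi_t)^2=d_T^T(I+G_{TT})^{-1}d_T .$$

Inversion is 1-Lipschitz in operator norm on matrices ⪰ I. Estimate 2 therefore gives

$$\Big|\psi(T)-\sum_i\psi(T\cap C_i)\Big|\le81m^2(1+1/q)^{-D}\le\delta^2/20.\tag{5}$$

*Choosing d.* For V ⊆ C_i, let the first curve take V△Q_i and the second take V△P_i. Thus V = ∅ encodes z_i = 0, and V = C_i encodes z_i = 1. Put

$$\varphi_i(V)=\psi(V\triangle P_i)+|V\triangle Q_i|,\qquad\tilde\varphi_i(V)=\varphi_i(V)-\tfrac\eta2|V|(6-|V|)-\tfrac{\kappa_i}6|V| .$$

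We make φ̃_i constant along the chain that adds the six points to V in increasing order. Consider the step adding t, and let T = (V△P_i)∖{t}. The requirement is that ψ(T∪{t}) − ψ(T) equal a prescribed number ζ_t, where |ζ_t−1| ≤ 3η. By the Schur complement formula,

$$\psi(T\cup\{t\})-\psi(T)=\big(d_t-G_{tT}(I+G_{TT})^{-1}d_T\big)^2/\nu_t,$$

where ν_t = 1 + G[t,t] − G_{tT}(I+G_{TT})⁻¹G_{Tt}. Let π_t = 1 on P_i and π_t = −1 on Q_i. It suffices to solve the six linear equations

$$d_t-G_{tT}(I+G_{TT})^{-1}d_T=\pi_t\sqrt{\nu_t\zeta_t}.$$

By estimate 1, their matrix is I + O(q^{−1/2}), and their solution is d_t = π_t + O(q^{−1/2}).

Next we show that φ̃_i is submodular. Extend ψ to weights ω ∈ [0,1]^{C_i} by multiplying (d_t+ξ_t)² by ω_t, and put Ω = diag(ω). On C_i, the optimal residual ε = d+ξ equals (I+G_{C_iC_i}Ω)⁻¹d. Hence π_tε_t ≥ 1/2. Differentiating gives

$$\frac{\partial\psi}{\partial\omega_t}=\varepsilon_t^2,\qquad\frac{\partial^2\psi}{\partial\omega_t\,\partial\omega_{t'}}=-2\varepsilon_t\varepsilon_{t'}(K+\Omega)^{-1}[t,t'] .$$

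Adding t to V changes ω_t by −π_t. By estimate 3, every mixed second difference of φ_i is therefore at most −η. Those of φ̃_i are at most zero, as required.

A submodular function that is constant on a maximal chain attains its minimum there. Indeed, if any set is built up in the order of the chain, each increment is at least the corresponding chain increment, which is zero. This is Edmonds' greedy argument; see [11]. Consequently

$$\varphi_i(C_i)=\varphi_i(\emptyset)+\kappa_i,\qquad\varphi_i(V)\ge\varphi_i(\emptyset)+\tfrac52\eta-|\kappa_i|\quad(\emptyset\ne V\ne C_i).\tag{6}$$

Round d to rationals so that each value of φ_i changes by at most δ²/(40m). Put

$$\Phi_0=F_{\theta_2}([p]\setminus C,y)+\sum_i\varphi_i(\emptyset)-\delta^2s_0^2 .$$

For S_z, claim (i) follows by adding (4)–(6). For any other S ⊆ C, use F_{θ₁} ≥ 0 to get Φ(S) ≥ Φ₀ + 3η/2 − δ²/10 ≥ Φ₀ + 3δ². ∎

### 3.3 *DS*-Basis for Rank One Matrices

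**Theorem 2 (Two factors for one time-series are NP-hard).** *For every fixed integer q ≥ q₀ and β > 0, computing a regularized DS-basis is NP-hard for n = 1 and k = 2. This holds for centered series with entries bounded by a constant.*

*Proof.* First let β = 1/2, and take y from Proposition 1 with θ₁ = θ₂ = 0. We may assume w₁ = w₂ = 1. If factor 1 has support S ⊆ C, there are 2|S| switches, and the best cost is Φ(S). We show that every minimizer has x constant off C. The optimum is then within δ²/10 of Φ₀ + δ²Γ*.

Suppose instead that x_t ≠ x_{t′} for some t < t′ ≤ t+2, both outside C. Each row of H is the unique minimizer for its support, so it lies in [−3,3]. Attach mirror images of the data and the solution at both ends. The result is still optimal, since each of the three copies costs at least the original optimum. We may thus assume that t is at least 100q from the ends.

*A comparison.* Write ε_τ = H[x_τ,τ] − g_τ, and let o_τ be the value of the inactive factor. For an interval I = [l,r] with r−l ≥ 2√q, let E_I be the sum of the terms of (2) that involve only times in I.

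Give all of I to factor x_l, with values

$$g_\tau+\varepsilon_l\big(1-(\tau-l)/\sqrt q\big)_++\varepsilon_r\big(1-(r-\tau)/\sqrt q\big)_+ .$$

Let the other factor run linearly from o_l to o_r. If x_r ≠ x_l, exchange the two labels after r. All terms outside E_I keep their values, so optimality gives

$$E_I\le\frac{q(o_r-o_l)^2}{r-l}+\sum_{\tau\in C\cap I}\big(|y_\tau-g_\tau|+|\varepsilon_l|+|\varepsilon_r|\big)^2+O\Big(\frac{r-l}q+\sqrt q\,(\varepsilon_l^2+\varepsilon_r^2)\Big).\tag{7}$$

For intervals of length q, this gives E_I = O(√q). Each such interval therefore contains a time with ε_τ² = O(q^{−1/2}). Apply (7) again, taking such times in the two neighboring intervals as endpoints. We get E_I = O(1) for every interval of length q. For √q/2 ≤ ℓ ≤ q, it follows that:

- (a) every interval of length ℓ contains a time with ε_τ² = O(1/ℓ);
- (b) on such an interval, each H[j,·] − g varies by O(√(ℓ/q)), by Cauchy–Schwarz.

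*Both factors are near g at the switch.* Let J consist of the times within √q of t. By (a) and (b), one factor, say 1, is within O(q^{−1/4}) of g throughout J.

Suppose that |H[2,t] − g_t| exceeds a sufficiently large constant times q^{−1/4}. By (b), factor 2 is farther from g than factor 1 throughout J. By (a), it is not active on a whole subinterval of J of length √q/2. Its maximal run through t or t′ therefore lies in the interior of J.

Since J contains at most one point of C, this run has an endpoint outside C. Giving that endpoint to factor 1 lowers the residual and adds no switch, a contradiction. So both factors are within O(q^{−1/4}) of g at t.

*Removing the switch.* By (a), we can choose l < t < r, each at distance between q^{3/4} and 2q^{3/4} from t, with ε_l² and ε_r² of order O(q^{−3/4}). The interval I = [l,r] contains at most one point of C. By (b), both factors are within O(q^{−1/8}) of g on I.

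Let Δ = O(1) be the smoothing part of E_I. Go from o_l to o_r along the factors, changing factor at t if necessary. Cauchy–Schwarz gives

$$|o_r-o_l|\le\sqrt{(r-l)\Delta/q}+O(q^{-1/4}).$$

Put Δ′ = Δ + Σ_{τ∈C∩I}(y_τ−g_τ)². The right side of (7) is at most Δ′ + O(q^{−1/8}). The left side includes a switch, so it is at least Δ′ + 1/2 − O(q^{−1/8}). This is impossible for q ≥ q₀.

For general β > 0, multiply y by a rational γ with |β/γ² − 1/2| ≤ δ²/(10p). After division by γ², the optimum has changed by at most δ²/10. Finally, subtracting the mean from y and from both factors preserves the cost. ∎

### 3.4 *DS*-Basis for Rank Two Matrices

With a second row, the data can supply the term |S| without a switching penalty. Take y from Proposition 1, and define the *main columns*

$$\hat y_t=\begin{cases}\big(M+y_t,\ M+y_t+\tfrac1{2M}\big)^T,&t\in C,\\(0,\ M+y_t)^T,&t\notin C.\end{cases}$$

Fix W = I and β = 0, and let factor 1 have support S. Let Φ̂(S) be the minimum over H of (2) plus Σ_jθ_j(H[j,1]−M)². Put E₁ = Σ_{t∈C}(M+y_t)².

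For S ⊆ C, subtracting M from both factors shows that Φ̂(S) = E₁ + Φ(S) + O(p/M). Also Φ(S) ≤ 10p. Taking M to be a sufficiently large constant multiple of p/δ², we obtain

$$|\hat\Phi(S)-E_1-\Phi(S)|\le\delta^2/10,\qquad\hat\Phi(S)\le E_1+M^2/5\qquad(S\subseteq C).\tag{8}$$

For every S and H, the residuals alone sum to at least E₁. If S ⊄ C, they sum to at least E₁ + M²/2. Note that M does not depend on θ₁ and θ₂.

**Theorem 3 (Smoothing alone at rank two is NP-hard).** *For every fixed integer q ≥ q₀ and β = 0, computing a regularized DS-basis is NP-hard for n = k = 2.*

*Proof.* We add a prefix that forces W close to I. Number its columns τ = 1,…,2ℓ backwards from the main columns. Odd columns belong to factor 1 and even columns to factor 2. Put

$$\gamma=\frac1{100q^2},\qquad R_\tau=M(1+\gamma)^{\lfloor(\tau-1)/2\rfloor},\qquad N=R_{2\ell}.$$

Let h̄⁽ʲ⁾ interpolate the values R_τ linearly between the columns of factor j, and be constant beyond them. Such a column is b_τ**e**_j, where b_τ is the corresponding entry of h̄⁽ʲ⁾ + qLh̄⁽ʲ⁾. Thus |b_τ−R_τ| ≤ qγR_τ/2.

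Count the increment into time 1 as part of the prefix. With W = I and the intended assignment, the curves h̄⁽ʲ⁾ minimize the prefix cost. Given h₁, its minimum therefore has the form E₀ + Σθ_j(H[j,1]−M)², with computable rationals θ_j ∈ [0,q]. Use these θ_j in Proposition 1. By (8), the optimum is at most E₀ + E₁ + M²/5.

Divide E₀ into shares. Column τ receives its residual and the increments of its factor between columns τ and τ+2. Its share is at most q²γ²R_τ²/2, so columns 1,…,τ together receive at most R_τ²/50.

Consider an optimal solution, labeled so that column 2ℓ uses factor 2. If column 2ℓ−1 also used factor 2, these two orthogonal columns would cost at least N²/2. For large N, this exceeds the bound on the optimum. So both are assigned as intended. Let τ* be the largest misassigned index, or 0 if there is none, and put α_j = 1 − (w_jᵀ**e**_j)².

Consider the residuals of the columns τ > τ* of factor j, together with its increments between them. Let J_j be their minimum total cost when w_j = **e**_j. For general w_j, the minimum is

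$$J_j+\alpha_j\Big(\sum b_\tau^2-J_j\Big)\ge J_j+0.9\,\alpha_jN^2 .$$

If τ* = 0, then J₁+J₂ = E₀. Otherwise put R = R_{τ*}. In the problem defining J_j, the gradient at h̄⁽ʲ⁾ vanishes except at the innermost column, where its size is at most qγR. Completing the square at that column shows that J_j is at least the sum of its shares minus (qγR/2)². Hence J₁+J₂ ≥ E₀ − R²/10.

Column τ*, assigned to the wrong factor j, costs at least (1−α_j)R²/2. In all cases, then, the prefix costs at least

$$E_0+0.4N^2(\alpha_1+\alpha_2)+0.4M^2\,1_{\tau^*>0}.\tag{9}$$

It follows that the main columns cost O(pM²), and that α_j = O(pM²/N²). In particular, the active entries of H on the main columns are O(√p·M).

Now replace w_j by **e**_j, and multiply row j by w_jᵀ**e**_j. The main residuals change by O(p³M³/N) in total. A polynomial ℓ makes this at most δ²/10. If τ* > 0, then (9) shows that the original cost was at least E₀ + E₁ + 0.4M² − δ²/10, which is too large.

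So τ* = 0, and the replacement increases neither the prefix cost nor the smoothing cost. The optimum is thus within δ²/10 of E₀ + min Φ̂. By (8) and Proposition 1, it is within 3δ²/10 of E₀ + E₁ + Φ₀ + δ²Γ*. ∎

Lemma 1 depends on the arithmetic of q. We leave open the complexity for small or non-integer smoothing weights.

**Implications for Sparse PCA.** It is stated in [1, Sect. 3] that low rank tractability extends to components with an ℓ₀ or ℓ₁ constraint. The ℓ₀ case is proved in [8]. For an ℓ₁ bound on the basis vectors, the statement fails unless P = NP, even without temporal regularization.

**Theorem 4 (An ℓ₁-constrained *DS*-basis is NP-hard at rank one).** *Given a centered integer row y and a rational τ, it is NP-hard to decide whether y is a linear combination of two disjointly supported unit vectors, each of squared ℓ₁ norm at most τ. Hence the least reconstruction error is NP-hard to approximate within any factor.*

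*Proof.* Let y have no zero entry, and take τ = ‖y‖₁²/(2‖y‖₂²). A representation exists exactly when the entries split into two parts S, each satisfying ‖y_S‖₁² ≤ τ‖y_S‖₂².

The two left sides sum to at least ‖y‖₁²/2, and the right sides sum to exactly this. So such a split must halve both Σ|y_t| and Σy_t². Conversely, any split that halves both is feasible. Matching several power sums is known to be hard over finite fields [13]; here we give a direct reduction from Partition.

Given positive integers s₁,…,s_m, put b = 4 max s_i, a_i = bⁱ and c_i = s_i b^{2m+1−i}. The entries of y are a_i, c_i and −(a_i+c_i), for i ∈ [m].

In the sequence a₁,…,a_m,c_m,…,c₁, each term is at least four times its predecessor. A split therefore halves Σ|y_t| exactly when, for every i, it puts a_i and c_i on one side and −(a_i+c_i) on the other. The two sums of squares then differ by

$$\sum_i\pm2a_ic_i=2b^{2m+1}\sum_i\pm s_i .$$

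This can vanish exactly when the Partition instance has a solution. ∎

## 4 Inference with Known Coefficients

Each iteration of the algorithm AM-GPB(1) in [1] approximates the posterior of x and H for a given W. No polynomial-time replacement for this step is accurate on all inputs unless P = NP. We complete the model by taking the first support uniform and starting the walks at zero, one step before the first observation.

**Theorem 5 (Approximate inference in a fixed model is NP-hard).** *Let n = k = 2, and fix σ², λ > 0 and ρ ∈ [1/2,1). There is a fixed multiple W of the identity for which it is NP-hard, given Y and t, to distinguish Pr(x_t = 1 | Y) ≤ 2^{−p} from Pr(x_t = 1 | Y) ≥ 1−2^{−p}. The entries of Y are given in binary and may be exponentially large.*

*Proof.* Fix an integer q ≥ q₀ and take W = (qλ)^{−1/2}I. After rescaling H, we have W = I and λ = 1/q. Put q_j = q/j, and precede the main columns of Sect. 3.4 by the two columns (1+q_j)M**e**_j, for j = 1,2.

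If factor j has value h at the j-th column, its first j increments have minimum cost q_jh². If it is active there, then

$$q_jh^2+\big((1+q_j)M-h\big)^2=q_j(1+q_j)M^2+(1+q_j)(h-M)^2 .$$

If the other factor is active, the residual alone exceeds q_j(1+q_j)M² by at least M². So the intended prefix again contributes E₀ + Σθ_j(H[j,1]−M)², for a constant E₀ and rationals θ_j ∈ [0,q]. Any other prefix costs at least E₀ + M². Use these θ_j in Proposition 1.

Let 𝒞(x) be the cost of a path x, minimized over H and without the switching term. Call x *good* if it has the intended prefix and factor 1 takes the main columns S_z for a minimizer z of Γ. By Proposition 1, (8) and the residual bounds following (8), every other path costs at least δ²/2 more than every good path.

Multiply the data by Λ. Integrating out H gives

$$\Pr(x\mid Y)\ \propto\ \Pr(x)\,\big(\det K_1(x)\det K_2(x)\big)^{-1/2}\exp\big(-\Lambda^2\mathcal C(x)/2\sigma^2\big),$$

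where K_j(x) = K_q({t : x_t = j}). Let p now denote the total length. Since det K_q(∅) = q^p, monotonicity and Hadamard's inequality put each determinant between q^p and (2q+1)^p. Also Pr(x) ≥ 2^{−O(p)}, and there are 2^p paths.

Taking Λ² to be at least a large constant times p/δ² therefore puts mass at least 1−2^{−p} on the good paths. For t ∈ P_m, every good path has x_t = 2 in a yes-instance and x_t = 1 in a no-instance. ∎
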